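# Exact Rates in Expectation for Stochastic AdaGrad under the PL Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth objective satisfying the Polyak-Łojasiewicz (PL) inequality, with noise proportional to the gradient, stochastic gradient descent converges linearly in expectation. The same has been claimed for AdaGrad, on the ground that its denominators stay bounded. However, the bound is random, and averaging over it destroys the linear rate. We determine the rate that replaces it, with matching upper and lower bounds for the last iterate. If the relative noise has $p\ge2$ moments, the worst-case expected gap is of order $k^{-p}$. If the denominator omits the current gradient, it is of order $k^{1-p/2}$, so finite variance gives no rate at all. For bounded relative noise, both versions have the rate $\exp(-\Theta(\sqrt{k/\log k}))$. For sub-Gaussian relative noise, the first version keeps this rate, while the second slows to $\exp(-\Theta(k^{1/(d+2)}))$ in dimension $d$.

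## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ need not be convex and is accessed through stochastic gradients. When a model interpolates its training data, the noise vanishes together with the gradient. If $f$ also satisfies the PL inequality, stochastic gradient descent (SGD) with a constant stepsize converges linearly in expectation [12].

Chakrabarti and Baranwal [2] proposed a way to transfer linear rates to AdaGrad [5, 10]: first bound its denominators, then argue as for gradient descent. With stochastic gradients, the bound depends on the samples drawn, and so does the resulting contraction factor. We therefore ask: *how large can this random bound be, and what rate remains after averaging over it?*

To state our results, we partition the coordinates into $m$ blocks, and let the subscript $i$ select the $i$-th block. We write $g_k$ for the stochastic gradient at $x_k$, $\mathbb E_k$ for expectation given the history before $g_k$ is drawn, and $\Delta_k=f(x_k)-f_*$.

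**Assumption 1.** The minimum $f_*$ is finite, and $\Delta_0\le\bar\Delta$.

**Assumption 2.** $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** For some $l>0$, $\|\nabla f(x)\|^2\ge2l(f(x)-f_*)$ for all $x$.

**Assumption 4.** $\mathbb E_kg_k=\nabla f(x_k)$.

**Assumption 5.** $\mathbb E_k\|g_{k,i}\|^2\le M_G\|\nabla_if(x_k)\|^2$ for every block $i$.

Assumptions 1–3 imply
$$2l\Delta_k\le\|\nabla f(x_k)\|^2\le2L\Delta_k.\tag{2}$$
For $m=d$, Assumption 5 is the noise condition of [2] with no additive term. For $m=1$, it is the usual strong growth condition.

Let $\xi_{k,i}=\|g_{k,i}\|/\|\nabla_if(x_k)\|$, with $0/0=0$. We consider three classes of relative noise, each defined by a condition for all $k$ and $i$:

- *$p$ moments*, where $p\ge2$: $\mathbb E_k\xi_{k,i}^p\le R^p$;
- *sub-Gaussian*: $\mathbb E_k\exp(\xi_{k,i}^2/R^2)\le e$;
- *bounded*: $\xi_{k,i}\le R$.

The case $p=2$ requires nothing beyond Assumption 5. For $m=1$, the noise is bounded whenever the PL function $f$ is a finite average of smooth losses with a common minimizer.

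Next, we recall the algorithm. Let $h,\epsilon>0$, $y_{0,i}=0$ and $a_{k,i}=\sqrt{y_{k,i}}+\epsilon$. The updates are
$$y_{k+1,i}=y_{k,i}+\|g_{k,i}\|^2,\qquad x_{k+1,i}=x_{k,i}-h\,\frac{g_{k,i}}{\hat a_{k,i}}.\tag{3}$$
The *standard* version uses $\hat a_{k,i}=a_{k+1,i}$. The *delayed* version, of the type studied in [8] and in the stochastic part of [2], uses $\hat a_{k,i}=a_{k,i}$. Taking $m=d$ gives coordinate-wise AdaGrad, and $m=1$ gives AdaGrad-Norm. Our upper bounds assume
$$h<\frac{2\epsilon}{LM_G}.\tag{4}$$
This is the usual condition for SGD with stepsize $h/\epsilon$ to contract in expectation, and it is weaker than the restriction in [2].

Xie, Wu and Ward [15] proved linear convergence of stochastic AdaGrad-Norm for a strongly convex objective with convex, uniformly smooth, interpolating sample losses. Their PL result uses exact gradients. Theorem 3 of [2] asserts linear convergence in expectation of the delayed version under Assumptions 1–5. Our lower bounds show that this assertion fails for every stepsize. The general analyses under affine variance [1, 6, 7, 14] give, without additive noise, bounds of order $1/k$ up to logarithms on the best or average squared gradient. For convex objectives and bounded iterates, [11, 13] give order $1/k$ for the averaged iterate.

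On the negative side, rare large gradients are known to spoil the high-probability behavior of AdaGrad under additive noise [3, 9, 11]. Our polynomial lower bounds borrow this device. Ou and Wang [11] also showed that time-dependent additive noise rules out any uniform last-iterate rate, and asked which sampling assumptions restore one. We are not aware of earlier sharp rates in expectation under Assumptions 1–5.

Our approach splits the blocks at each step according to the size of the gradient relative to the denominator. A block with a small gradient makes progress in expectation. A block with a large gradient may increase the objective, but its denominator then grows, and this cannot happen often. The split is related to the good and bad times of [6], and our use of reciprocal denominators in a potential is related to the auxiliary function of [14]. The stretched exponentials come from balancing the probability of a bad start against the slow decay that follows, a mechanism familiar from trapping problems [4].

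Our contributions are the following.

- We determine the worst-case value of $\mathbb E\Delta_k$ under (4) for both versions and all three noise classes. The upper bounds need neither convexity nor bounded iterates.

| Relative noise | Standard | Delayed |
|---|---|---|
| finite variance | $\Theta(k^{-2})$ | $\Theta(1)$ |
| $p$ moments | $\Theta(k^{-p})$ | $\Theta(k^{1-p/2})$ |
| sub-Gaussian | $\exp(-\Theta(\sqrt{k/\log k}))$ | $\exp(-\Theta(k^{1/(m+2)}))$ |
| bounded | $\exp(-\Theta(\sqrt{k/\log k}))$ | $\exp(-\Theta(\sqrt{k/\log k}))$ |

- We show that the delay, which is usually introduced to make the update unbiased, changes the rate. Under sub-Gaussian noise it makes the exponent depend on the dimension.
- We attain every lower bound with a quadratic objective and independent, identically distributed samples. On all of these instances, SGD with stepsize $h/\epsilon$ satisfying (4) converges linearly in expectation, at a common rate.

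Our analysis does not track constants, and the upper bounds do not cover stepsizes beyond (4) or additive noise. Throughout, $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $L,l,h,\epsilon,M_G,R,p,m$ and $\bar\Delta$.

## 2 Convergence of AdaGrad under moment bounds

We define $b_{k,i}=\sqrt{y_{k,i}+\epsilon^2}$ and $B_k=\sum_ib_{k,i}$, so that $b_{k,i}\le a_{k,i}\le\sqrt2\,b_{k,i}$.

**Theorem 1.** *Consider algorithm (3) under Assumptions 1–5 and (4), and suppose that the noise has $p\ge2$ moments. Let $r=p$ for the standard version and $r=p/2-1$ for the delayed version. Then, for all $k\ge1$,*
$$\mathbb E\big[\Delta_kB_k^{\,r}e^{ck/B_k}\big]\le C,\qquad\text{and hence}\qquad\mathbb E\Delta_k\le Ck^{-r}.\tag{5}$$

*Proof.* We consider one step, drop the index $k$, and mark updated quantities by a prime. Expectations are conditional on the past. We may assume $\Delta>0$, since otherwise the algorithm does not move. Define
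$$G_i=\|\nabla_if\|,\quad D_i=\frac{G_i^2}{b_i},\quad\beta_i=b_i'-b_i,\quad s_i=\frac{\|g_i\|}{\hat a_i},\quad\xi=\max_i\xi_i.$$
Smoothness gives
$$\Delta'\le\Delta+\sum_iX_i,\qquad X_i=-h\frac{\langle\nabla_if,g_i\rangle}{\hat a_i}+\frac{Lh^2}2s_i^2\ \ge-\frac{G_i^2}{2L}.\tag{6}$$
Since $\hat a_i\ge b_i\ge\epsilon$ and $\beta_i=\|g_i\|^2/(b_i+b_i')$,
$$|X_i|\le C(G_is_i+s_i^2),\qquad\beta_i\le\xi_iG_i,\qquad|X_i|+\beta_i\le C(\xi_i+\xi_i^2)D_i.\tag{7}$$

Define $c_0>0$ by $3c_0=\frac h{\sqrt2}\big(1-\frac{LhM_G}{2\epsilon}\big)$. For the delayed version, $\mathbb EX_i\le-3c_0D_i$. Replacing $a_i$ by $a_i'$ decreases the quadratic term of $X_i$. It changes the linear term by at most $hG_i\|g_i\|^2/a_i^2$, whose mean is at most $hM_G(G_i/b_i)D_i$. Also, $\mathbb E\beta_i\le M_GD_i$. Let $\delta=\min\{1,c_0/(hM_G)\}$. Then, for both versions and all $0\le\kappa\le\min\{1,c_0/M_G\}$,
$$\mathbb E[X_i+\kappa\beta_i]\le-c_0D_i\qquad\text{if }G_i\le\delta b_i.\tag{8}$$
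If $G_i>0$, then $1\le\mathbb E\xi_i\le\frac12+\sqrt{M_G\,\mathbb P(\xi_i\ge1/2)}$, so
$$\mathbb P(\xi_i\ge1/2)\ge\pi_0:=1/(4M_G).\tag{9}$$

For constants $K,A\ge1$ and a small $\kappa>0$, we define
$$U=K+\Delta+\kappa B,\qquad\Phi=\Delta\,U^r\exp\Big(A\sum_i\frac1{b_i}\Big).$$
We will choose these constants so that
$$\mathbb E\Phi'\le\Big(1-\frac c\Delta\sum_iD_i\Big)\Phi.\tag{10}$$
Call a block *cold* if $G_i\le\delta b_i$, and *hot* otherwise.

**Case-I: cold blocks.** Let $X,\beta,D$ and $G^2$ be the sums of $X_i,\beta_i,D_i$ and $G_i^2$ over the cold blocks. Put
$$J=X+\kappa\beta,\qquad u=J/U,\qquad Z=(1+X/\Delta)(1+u)^r.$$
By (2) and (6), $X\ge-\Delta$, so $u>-1$ and $Z\ge0$. We have
$$\Delta(Z-1)=X+r\Delta u+\mathcal R,\qquad\mathcal R=\Delta\big[(1+u)^r-1-ru\big]+X\big[(1+u)^r-1\big].$$
By (8), $\mathbb EX\le-c_0D$ and $\mathbb Eu\le0$. We bound $\mathbb E\mathcal R$ with constants independent of $K$ and $\kappa$.

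Consider the delayed version. If $r=0$, then $\mathcal R=0$. Otherwise, let $\nu=\min\{r,1\}$. By (7), both $|u|$ and $|X|/U$ are at most $Q=C(1+\xi^2)D/U$. Using Taylor's formula when $Q\le1/2$, and bounding each term directly when $Q>1/2$, we get
$$\mathcal R\le CU(Q^{1+\nu}+Q^{1+r}).$$
Cold blocks satisfy $D_i\le G_i\le C\sqrt U$, so $D/U\le CK^{-1/2}$. Since $2(1+r)=p$, it follows that $\mathbb E\mathcal R\le CK^{-\nu/2}D$.

For the standard version, $s_i\le1$, so $|X|\le C(\sqrt\Delta+1)\le C\sqrt U$. Since $r=p\ge2$,
$$\mathcal R\le CU\big[(X/U)^2+(\kappa\beta/U)^2+(\kappa\beta/U)^p\big].$$
Here $\mathbb EX^2\le C\sqrt U\,\mathbb E|X|\le C\sqrt U\,D$. Moreover, $\beta\le C\xi G$, $\kappa G/U\le C$, and $\kappa G^2\le\kappa BD\le UD$. Hence $\mathbb E\mathcal R\le C(K^{-1/2}+\kappa)D$.

For either version, we now fix $K$ large and $\kappa$ small so that
$$\mathbb EZ\le1-\frac{c_0D}{2\Delta}.\tag{11}$$
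If all blocks are cold, then $\Phi'\le Z\Phi$, and (10) follows.

**Case-II: some block is hot.** Then $\Delta\ge c$ by (2). Let $b_*$ be the smallest $b_i$ among the hot blocks, and define
$$v_i=\min\{1,\xi_i\},\quad\lambda=\max_{i\text{ hot}}\frac{v_i}{b_i},\quad Y_1=\sum_{i\text{ hot}}|X_i|,\quad Y_2=Y_1+\sum_{i\text{ hot}}\beta_i.$$
With $V=U+J$, we have
$$\Delta'U'^r-\Delta U^rZ\le Y_1(V+Y_2)^r+(\Delta+X)\big[(V+Y_2)^r-V^r\big].\tag{12}$$

For the delayed version, we use $\Delta+X\le V$ to bound the right side by $(1+r)Y_2(V+Y_2)^r$. By (2) and (7), $Y_2\le C\Delta\lambda(1+\xi)^2$ and $V+Y_2\le CU(1+\xi)^2$.

For the standard version, a hot block has $G_i\ge\delta\epsilon$ and $s_i\le\min\{1,\xi_iG_i/b_i\}\le Cv_iG_i/b_i$. So (7) gives $Y_1\le C\Delta\lambda$ and $Y_2\le C\Delta\lambda(1+\xi)$. Also, $\Delta+X\le C\Delta$ and $V+Y_2\le CU(1+\xi)$. We apply the mean value theorem to the bracket in (12).

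For both versions, the result is
$$\frac{\Phi'}\Phi\le\big[Z+C\lambda(1+\xi)^p\big]e^{-Aw},\qquad w=\sum_i\Big(\frac1{b_i}-\frac1{b_i'}\Big).\tag{13}$$
The constants in (13), and in the next two estimates, do not depend on $A$.

Each hot block has $\|g_i\|\ge\delta v_ib_i$, and therefore $w\ge cv_i^2/b_i$. With $\theta=\min\{1,A/b_*\}$, this gives
$$\lambda e^{-Aw}\le\min\big\{1/b_*,\ C(Ab_*)^{-1/2}\big\}\le CA^{-1/2}\theta.\tag{14}$$
By (9), $1-e^{-Aw}\ge c\theta$ with probability at least $\pi_0$. Further, $Z\ge2^{-1-r}$ unless $X<-\Delta/2$, which has probability at most $CD/\Delta$. Together with (11), we obtain
$$\mathbb E[Ze^{-Aw}]\le1-\frac{c_0D}{2\Delta}-c\theta\Big(\pi_0-\frac{CD}\Delta\Big)_+\le1-c\Big(\frac D\Delta+\theta\Big).\tag{15}$$
For the last inequality, consider separately whether $CD/\Delta\le\pi_0/2$, and use $\theta\le1$.

For $A$ large, (13)–(15) give $\mathbb E\Phi'\le(1-cD/\Delta-c\theta)\Phi$. Since $\sum_{i\text{ hot}}D_i/\Delta\le2L/b_*\le C\theta$, this proves (10).

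By (2), $\sum_iD_i\ge2l\Delta/B$. Thus $\Phi_k\exp(c\sum_{j<k}1/B_j)$ is a supermartingale. Since $B_j\le B_k$, $\Phi_0\le C$ and $\Phi_k\ge c\Delta_kB_k^r$, the first bound in (5) follows. The second follows because $\inf_{B>0}B^re^{ck/B}$ is a positive multiple of $k^r$. ∎

**Remark 1.** A nonnegative supermartingale is almost surely bounded. So almost every run with bounded denominators converges linearly, with factor $e^{-c/B_\infty}$. This is the part of the stochastic claim in [2] that survives.

## 3 Convergence of AdaGrad under light-tailed noise

**Theorem 2.** *Consider algorithm (3) under Assumptions 1–5 and (4). The following hold for all $k\ge2$.*

*(i) For the standard version with sub-Gaussian noise, and for either version with bounded noise, $\mathbb E\Delta_k\le C\exp(-c\sqrt{k/\log k})$.*

*(ii) For the delayed version with sub-Gaussian noise, $\mathbb E\Delta_k\le C\exp(-ck^{1/(m+2)})$.*

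*Proof.* We keep the notation of the previous proof, with $K$ and $\kappa$ chosen for $p=2$. Let $U^*=\sup_kU_k$. We will show that, for all large integers $n$,
$$\mathbb P(U^*>t_n)\le Ce^{-cn},\qquad t_n=\begin{cases}Cn\log n&\text{in (i)},\\Cn^{m+1}&\text{in (ii)}.\end{cases}\tag{16}$$
Since $\Delta_k\le U^*$ and $\kappa B_k\le U^*$, (5) and (16) give
$$\mathbb E\Delta_k\le Ce^{-ck/t_n}+\mathbb E[U^*;U^*>t_n]\le Ce^{-ck/t_n}+Ce^{-cn}.$$
The theorem then follows with $n=\lceil\sqrt{k/\log k}\rceil$ or $n=\lceil k^{1/(m+2)}\rceil$.

We use the following consequence of Azuma's inequality. Suppose that each trial in a sequence succeeds with conditional probability at least $\pi_0$. Then the probability of seeing more than $2N/\pi_0$ trials but at most $N$ successes is at most $e^{-cN}$.

Let $\Lambda=\sqrt{n\log n}$. For the delayed version, we say that a step *promotes* block $i$ if $b_i\le\Lambda<b_i'$. Each block is promoted at most once. For the standard version, no step counts as a promotion. Let $\omega=1$ for bounded noise, and $\omega=n$ otherwise.

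**Claim.** *There is a constant $C_0$ with the following property. Let $C_0n\log n\le t\le n^{m+2}$, and start from any state with $U\le t/2$. With probability at least $1-3e^{-cn}$, we have $U\le t$ until the first promoting step, or forever if there is none, and that step satisfies*
$$U'\le t+C\Delta\,(1+\omega/b^2).\tag{17}$$
*Here $b$ is the smallest $b_i$ among the promoted blocks, before the step.*

To prove the claim, let $T$ be the first time that $U>t$. At steps $k<T$, call a block *active* if it is hot or if $D_i>t/n$. Call the step active if it has an active block.

**Case-I: inactive blocks.** Let $J$ and $D$ now be the sums of $X_i+\kappa\beta_i$ and $D_i$ over the inactive blocks. By (7) and (8),
$$\mathbb E_kJ\le-c_0D,\qquad|J|\le C(1+\xi^2)D,\qquad D\le mt/n.$$
For $\vartheta=c_1n/t$ with $c_1$ small, the sub-Gaussian condition gives
$$\mathbb E_ke^{\vartheta J}\le1-c_0\vartheta D+C\vartheta^2D^2\le1.$$
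By the maximal inequality for nonnegative supermartingales, the partial sums of $J$ never exceed $t/4$, except with probability $e^{-c_1n/4}$.

**Case-II: active blocks.** At each active step, select the first active block $i$, and declare a success if $\xi_i\ge1/2$. If the block is hot, a success multiplies $b_i$ by at least $1+c$. Otherwise, it adds at least $cD_i\ge ct/n$ to $b_i$. Since $b_i\le t/\kappa$ before time $T$, there are at most $C(\log t+n)\le Cn$ successes.

By (9), there are therefore at most $Cn$ active steps, except with probability $e^{-cn}$. By the exponential Markov inequality, the sum of $\xi^2$ over these steps is at most $Cn$, except with a further probability $e^{-n}$. We work outside the three exceptional events. The constants below do not depend on $C_0$.

Over the active steps, the squared stochastic gradients sum to at most $Cnt$. Concavity of the square root shows that the corresponding increments $\beta_i$ sum to at most $C\sqrt{nt}$.

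Next, let $S$ be the sum of $s_i$ over all steps $k<T$ and all active blocks that are not promoted at that step. Its terms are of three kinds.

1. The version is standard, or $\|g_i\|\le b_i$. Then $s_i^2\le2\|g_i\|^2/b_i'^2\le\min\{2,\,4\log(b_i'/b_i)\}$. These squares sum to at most $C\log n$. By the Cauchy–Schwarz inequality, the terms sum to at most $C\sqrt{n\log n}$.
2. The version is delayed, $\|g_i\|>b_i$, and $b_i'\le\Lambda$. Then $s_i\le b_i'/\epsilon$. Each such step multiplies $b_i$ by at least $\sqrt2$, so these terms sum to at most $C\Lambda$.
3. The version is delayed, $\|g_i\|>b_i$, and $b_i>\Lambda$. Then $s_i\le C\sqrt{nt}/b_i$. By the same geometric growth, these terms sum to at most $C\sqrt{nt}/\Lambda$.

Thus $S\le C\sqrt t\,\big(C_0^{-1/2}+(\log n)^{-1/2}\big)$. Apart from the terms $X_i$ of blocks being promoted, (7) shows that the active blocks contribute at most
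$$C\big(\sqrt t\,S+S^2+\sqrt{nt}\big)\le t/4$$
to $U$, once $C_0$ and $n$ are large.

Combining the two cases, for every finite $k\le T$, the value $U_k$ is at most $t$ plus the terms $X_i$ from promotions of active blocks before time $k$. So $U$ cannot exceed $t$ before a promotion. Each such term is at most $C\Delta(1+\xi^2/b_i^2)$ by (7), and $\xi^2\le C\omega$ at active steps. This proves the claim.

For the standard version, the claim with $t=C_0n\log n$ gives (16). For the delayed version with bounded noise, (17) gives $U'\le Ct$. We restart after each promoting step, multiplying $t$ by a constant. At most $m+1$ applications of the claim give (16).

For (ii), the same restarts would give $Cn^{m+1}\log n$. To remove the logarithm, we estimate the gap before the first promotion more precisely.

Fix $v\in\{1,2,4,\dots\}$ with $v\le2\Lambda$. Consider the steps at which $\max_ib_i\le v$ and $\Delta\ge v^2$. At each of them some block has $G_i^2\ge2lv^2/m$, and a success in that block adds at least $cv^2$ to $b_i^2$. Only $C$ successes are possible. So there are at most $Cn$ such steps, except with probability $e^{-cn}$.

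Now suppose that $\max_ib_{k,i}\le v$. Go back to the last time at which $\Delta<v^2$, or to time zero. At most $Cn+1$ steps have been taken since then, and their squared stochastic gradients sum to at most $mv^2$. Their total length is therefore at most $Cv\sqrt n$. By smoothness, $\sqrt{f-f_*}$ is $\sqrt{L/2}$-Lipschitz, so $\Delta_k\le Cnv^2$. We take a union bound over the $O(\log n)$ values of $v$.

Just before the first promotion, let $v$ be the smallest of these values with $\max_ib_i\le v$, and put $\varrho=\min\{v^2,\log n\}$. The preceding estimate and the claim give $\Delta\le Cn\varrho$. Some block $i_*$ has $b_{i_*}^2\ge c\varrho$, at that time and afterwards.

Set $\phi_{i_*}=n/\varrho$, and $\phi_i=n$ for the other blocks. At every promoting step, the factor $1+n/b^2$ in (17) is at most $C$ times the product of $\phi_i$ over the blocks it promotes. By induction, after each promoting step,
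$$U\le Cn\varrho\prod_{i\text{ promoted so far}}\phi_i.$$
This bound lies between $n^2$ and $Cn^{m+1}$, so the claim can be restarted with $t$ equal to twice its value. After at most $m$ restarts, we obtain (16). ∎

The logarithm in (i) comes from the bound $\sum_k\|g_{k,i}\|^2/b_{k+1,i}^2\le2\log(b_{\infty,i}/\epsilon)$. The exponent in (ii) arises because each block can multiply the gap once before its denominator responds. The next section shows that both effects occur.

## 4 Optimality of the rates

**Theorem 3.** *Fix $L\ge l>0$, $M_G>1$, $R>1$, any $h,\epsilon,\bar\Delta>0$, and a partition into $m$ blocks. In each of the following cases, and for every large $k$, there is an instance satisfying Assumptions 1–5, with a quadratic objective and independent, identically distributed samples, for which the stated bound holds.*

*(i) For noise with $p\ge2$ moments and $r$ as in Theorem 1, $\mathbb E\Delta_k\ge ck^{-r}$.*

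*(ii) For bounded noise and either version, $\mathbb E\Delta_k\ge\exp(-C\sqrt{k/\log k})$. The objective is a weighted average of three $2L$-smooth losses with a common minimizer.*

*(iii) For sub-Gaussian noise and the delayed version, $\mathbb E\Delta_k\ge\exp(-Ck^{1/(m+2)})$.*

*Proof.* In (i) and (ii), only one coordinate is used. We take $f(x)=Lx^2/2$, and fix $x_0>0$ with $x_0\ne h$ and $f(x_0)\le\bar\Delta$. We repeatedly use $\prod_j(1-e_j)\ge1-\sum_je_j$ for $e_j\in[0,1]$.

**Case-I: $p$ moments.** Let $g_j=\zeta_jLx_j$, where the $\zeta_j$ are independent copies of a variable $\zeta\ge1/2$ with mean one. This is a noiseless least-squares problem. We show that
$$\mathbb E\Delta_k\ge\begin{cases}c\,\mathbb P(\zeta\ge C_1k)&\text{(standard)},\\c\,\mathbb E[\zeta^2;\ \zeta\ge C_1\sqrt k]&\text{(delayed)},\end{cases}\tag{18}$$
where $c$ and the large constant $C_1$ do not depend on the law of $\zeta$.

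For the standard version, suppose that $\zeta_0\ge C_1k$. Then $|x_1|\ge|x_0-h|/2$, and all later denominators are at least $C_1kLx_0$. By Markov's inequality, $\sum_{1\le j<k}\zeta_j\le2k$ with probability at least $1/2$. On that event, $|x_k|\ge|x_1|/2$.

For the delayed version, suppose that $\zeta_0\ge C_1\sqrt k$. Then $|x_1|$ and $g_0$ are both at least $c\zeta_0$. Until $|x|$ falls below $|x_1|/2$, we have $a_j\ge c\zeta_0\sqrt j$. So step $j\ge1$ multiplies $x$ by $1-e_j$, where $0\le e_j\le C\zeta_j/(\zeta_0\sqrt j)$. With probability at least $1/2$, $\sum_{1\le j<k}\zeta_j/\sqrt j\le4\sqrt k$. On that event, induction gives $|x_k|\ge|x_1|/2$. This proves (18).

Let $t=C_1k$ or $t=C_1\sqrt k$, respectively, and let $\alpha=\min\{1/2,M_G-1,R^p-1\}$. Give $\zeta$ an atom of mass $\alpha t^{-p}$ at $t$. Put the remaining mass at the point of $[1/2,1]$ that makes the mean one. Both $\mathbb E\zeta^2$ and $\mathbb E\zeta^p$ are at most $1+\alpha$, and (18) gives (i).

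The remaining cases share an estimate on the return from a distant point. Let $f=Lz^2/2$, where $z=(x^{(1)}+\dots+x^{(m')})/\sqrt{m'}$ involves one coordinate from each of $m'\le m$ blocks. Suppose that $g_i=\zeta_i\nabla_if$ with $\zeta_i\le2$ always. Suppose also that each step is, independently with probability at least $3/4$, *ordinary*, meaning that all $\zeta_i\ge1$. Start from a large value $z=W$, with these $m'$ denominators at least $16hL$. Then, with probability at least $1/2$,
$$z_j\ge\tfrac14We^{-Cj/W^2}\qquad\text{for all }j\ge0.\tag{19}$$

Indeed, each step multiplies $z$ by at least $1-2hL/\min_ia_i\ge7/8$. By the gambler's ruin formula, with probability at least $1/2$, more than half of the first $j$ steps are ordinary for every $j\ge1$. On that event, let $\tau$ be the first time that $z<W/2$. If there is none, (19) holds. For $1\le j\le\tau$, we have $\min_ia_{j,i}\ge cW\sqrt j$. Hence
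$$\tfrac12<1-z_\tau/W\le\tfrac18+C\sqrt\tau/W.$$
It follows that $\sqrt\tau\ge cW$, so all denominators are at least $cW^2$ from time $\tau$ on. Since $z_\tau\ge W/4$, this proves (19).

**Case-II: bounded noise.** For large $n$, define
$$\mu=\frac{\log n}{4n},\qquad\gamma_j=\sqrt\mu\,e^{\mu j}\quad(0\le j<n).$$
Let $\bar x_0=x_0,\bar x_1,\dots,\bar x_n$ be the iterates of (3) when $g_j=-\gamma_j$. Summing the geometric series gives $y_{j+1}\le e^{2\mu j}$ and $y_n\ge c\sqrt n$. For either version, therefore,
$$\bar x_{j+1}-\bar x_j\ge\frac{h\sqrt\mu}{1+\epsilon},\qquad\bar x_n\ge c\sqrt{n\log n}.\tag{20}$$

Let $\Gamma$ be the continuous piecewise linear function that vanishes for $x\le x_0/2$, equals $\gamma_j$ at $\bar x_j$ for $j<n$, and is constant beyond $\bar x_{n-1}$. We have $\gamma_j\le\sqrt\mu\,n^{1/4}$ and $\gamma_{j+1}-\gamma_j\le2\mu\gamma_j$. By (20), both the maximum and the Lipschitz constant of $\Gamma$ tend to zero as $n\to\infty$.

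Define
$$\chi_\pm(x)=\frac{Lx_0}{8\pi}\max\Big\{0,\pm\sin\frac{4\pi x}{x_0}\Big\}\quad(x\ge0),\qquad\chi_\pm(x)=0\quad(x<0).$$
The three sample gradients are
$$g^\pm=\chi_\pm-\Gamma,\qquad g^0=\frac{Lx-qg^+-qg^-}{1-2q},$$
drawn with probabilities $q$, $q$ and $1-2q$. We fix $q\in(0,1/8]$ so that $(1+2q)/(1-2q)\le\min\{R,\sqrt{M_G}\}$.

For large $n$, the functions $g^\pm$ are $L$-Lipschitz and vanish at zero. So $g^0$ is $2L$-Lipschitz, and $1\le g^0/(Lx)\le(1+2q)/(1-2q)$ for $x\ne0$. The noise conditions follow.

All three losses $\int_0^xg$ are minimized at zero. This is clear for $g^0$, and for $g^\pm$ on $x\le x_0/2$. For $x\ge x_0/2$, it follows from $\int_0^x\chi_\pm\ge cx\ge x\max\Gamma$.

At every point, one of $\chi_+$ and $\chi_-$ vanishes. So the algorithm follows $\bar x_0,\dots,\bar x_n$ with probability at least $q^n$. Applying (19) from $W=\bar x_n$, with $g^0$ as the ordinary sample, gives
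$$\mathbb E\Delta_k\ge c\,q^n\exp\Big(-\frac{Ck}{n\log n}\Big)\qquad(k\ge n).$$
The choice $n=\lceil\sqrt{k/\log k}\rceil$ proves (ii).

**Case-III: sub-Gaussian noise.** Take $f=Lz^2/2$ with $m'=m$, and fix an initial $z>0$ with gap at most $\bar\Delta$. For a small fixed $q>0$ and large $n$, the oracle has the following outcomes.

- Outcome $0$ has probability $q$. It returns $-\operatorname{sign}(z)\min\{n^{-1/2},\|\nabla_1f\|\}$ in the coordinate $x^{(1)}$, and zero elsewhere.
- Outcome $i\in\{1,\dots,m\}$ has probability $qe^{-n}$. It returns $-\sqrt n\,\nabla_if$ in block $i$, and zero elsewhere.
- The ordinary outcome has the remaining probability, and its value is determined by Assumption 4.

The ordinary outcome has $1\le\zeta_i\le1+Cq$. Therefore,
$$\mathbb E_k\xi_i^2\le1+Cq,\qquad\mathbb E_ke^{\xi_i^2/R^2}\le e^{(1+Cq)^2/R^2}+Cq.$$
Since $M_G,R>1$, the noise conditions and the hypotheses on the oracle in (19) hold for small $q$.

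With probability at least $e^{-Cn}$, the oracle first returns outcome $0$ for $n$ steps, and then outcomes $1,\dots,m$ in order. During the first $n$ steps, all denominators stay at most $1+\epsilon$, so $z$ grows to at least $c\sqrt n$. Each of the next $m$ steps multiplies $z$ by at least $c\sqrt n$, because the delayed denominator of its block is still at most $1+\epsilon$.

Afterwards, $z\ge cn^{(m+1)/2}$ and all denominators are at least $c\sqrt n$. By (19),
$$\mathbb E\Delta_k\ge\exp\big(-Cn-Ck/n^{m+1}\big)\qquad(k\ge n+m).$$
The choice $n=\lceil k^{1/(m+2)}\rceil$ proves (iii). ∎

Bounded noise is sub-Gaussian, so Theorems 1–3 establish every entry of the table. The instances in Theorem 3 depend on $k$. The next two remarks give instances that do not.

**Remark 2.** Let $\varepsilon_k\to0$ be any positive sequence, and choose increasing $k_j$ with $\varepsilon_{k_j}\le4^{-j}$. In Case-I, place an atom of mass $\alpha2^{-j}t_j^{-p}$ at the point $t_j$ corresponding to $k_j$, for each $j\ge1$. By (18), this single least-squares problem has $\limsup_kk^r\,\mathbb E\Delta_k/\varepsilon_k=\infty$. In particular, under the finite-variance assumptions of [2], the delayed version violates any prescribed rate on some fixed instance.

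**Remark 3.** Two quadratic sample losses suffice to rule out a linear rate. Let $g=\zeta Lx$, where $\zeta=-1$ with a small probability $q$, and $\zeta=(1+q)/(1-q)$ otherwise. Along $n$ initial draws of $-1$, the values $|g_j|$ increase, so step $j$ has length at least $c/\sqrt{j+1}$. Hence $x_n\ge c\sqrt n$. Taking $n=\lceil\sqrt k\rceil$ in (19) gives $\mathbb E\Delta_k\ge e^{-C\sqrt k}$ for all large $k$, for both versions and every stepsize.

**Remark 4.** With additive noise of variance $\sigma^2$, [2] asserts convergence in expectation to a neighborhood of $f_*$. A variant of the late pulses of [11] shows that the expected gap of the delayed version can instead grow linearly.

Take $f=Lx^2/2$ and $h<\epsilon/L$. The noise-free iterates $\bar x_j$ are positive and strictly decreasing, and their denominators are bounded by (16). Add the noise $\sum_j\psi_j(x)N_j$, where the $\psi_j$ are continuous bumps of height one at $\bar x_j$, with disjoint supports in $(0,2x_0)$. The variables $N_j$ are drawn afresh at each step. They equal $\pm(j+2)\sigma$ with probability $\frac12(j+2)^{-2}$ each, and zero otherwise.

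The variance is at most $\sigma^2$. With probability at least $c/k$, the first nonzero noise occurs at a step in $[k/2,k)$. Then $|x|$ and the denominator both become of order $k$, and the remaining steps shrink $|x|$ by only a bounded factor. So $\mathbb E\Delta_k\ge c_\sigma k$ for large $k$.

## 5 Summary

We determined the worst-case expected gap of the last iterate of AdaGrad on smooth PL objectives with noise proportional to the gradient, under the usual stepsize condition for linear convergence of SGD. The rate is polynomial under moment bounds and stretched-exponential under light tails. It is never linear in the worst case, because a rare early event can leave a permanently large denominator. For the unbounded noise classes, including the current gradient in the denominator strictly improves the rate. The sharp dependence of the constants on the problem parameters remains open.
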